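\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Causal Helly Theorem for Fully Actuated Cameras\\ with Limited Field of View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrier constraints that each keep one feature in a camera's field of view may be jointly infeasible, especially when inputs are bounded and features move unpredictably. We show that, up to a constant factor in actuation, groups of bounded size decide feasibility. Consider a fully actuated camera with a circular field of view, controlled through its $r$-th derivative and confined to a tracking tube with pointing error below $90^\circ$. Its measurements may be noisy and incomplete, but must not depend on the control. If every $64^r$ features can be kept in view by a causal controller, then all can, with an input bound larger by a factor independent of their number, distances and motion. If only pointing is controlled, no distances are needed and the number is $4^r$, which is optimal. The proof combines a convex form of the visibility constraint with a general theorem: for a chain of $r$ integrators in $\R^n$ under convex position constraints, causal feasibility is decided, up to a constant factor, by $2^{nr}$ constraints at a time, and by no fewer. The factors are not explicit. We also show that no such result holds for a quadrotor with a body-fixed forward camera.
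\end{abstract}

\section{Introduction}
A small aerial vehicle that navigates by vision must keep its features inside the field of view of the camera. When there are many features, they may pull the camera in different directions. Moreover, their distances are poorly known, their future motion is unknown, and the actuators are bounded.

Field of view constraints have been enforced by visual servoing \cite{gans}, predictive control \cite{penin} and trajectory planning \cite{spasojevic,hayner}. Trimarchi, Schiano and Tron \cite{tst} use Control Barrier Functions (CBFs) \cite{ames,xiao}. They split the constraint of one feature into two parts to make it insensitive to bounded distance errors. For several features they stack the constraints, note that the resulting program may be infeasible, and suggest slack variables. Their inputs are unbounded, and moving features are left for future work. The more recent filter of \cite{santjoko} also relies on slack variables.

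The difficulty is not specific to cameras. Compatibility of given barrier inequalities is studied in \cite{xu,tan,mousavi1,mousavi2}, infinite families are treated in \cite{cohen}, and the authors of \cite{breeden} shrink a safe set iteratively to remove conflicts. At a fixed state, Helly's theorem reduces the feasibility of a CBF program to that of a few of its constraints, but it says nothing about later states. Constraints that can be enforced separately from some state need not be enforceable together, a phenomenon known in reachability analysis as a leaking corner \cite{lee}.

This paper bounds the actuation needed to close that gap, independently of the number of constraints. Let $M(I)$ be the smallest input bound with which a causal controller keeps a set $I$ of features in view. For a fully actuated camera of order $r$ in a tracking tube, with measurements that do not depend on the control, Theorem~\ref{th:fov} gives
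\[
M(\{1,\dots,N\})\le C\max_{|I|\le k}M(I),
\]
where $C$ depends only on $r$ and on the allowed pointing error. Here $k=64^r$ if position and pointing are controlled, and $k=4^r$ if only pointing is. The second value is optimal: under acceleration control, groups of sixteen features decide the problem and groups of fifteen do not. The core of the proof is Theorem~\ref{th:main}, the corresponding statement for chains of integrators with arbitrary closed convex position constraints. Section~\ref{sec:examples} proves optimality, and shows that the principle fails for a quadrotor with a body-fixed forward camera.

The closest earlier results belong to the theory of Whitney's extension problem. Fefferman, Israel and Luli \cite{fil} proved a finiteness principle for smooth selections on Euclidean space. Jiang, Luli and O'Neill \cite{jlo}, building on \cite{shv02,shv08,bm}, lowered its finiteness number to $2^{nr}$ in our notation. These results essentially give the case of Theorem~\ref{th:main} in which the future is known. Fefferman and Shvartsman \cite{fs} treated Lipschitz selections on metric spaces, with the sharp number $2^n$, which essentially gives the case $r=1$. To our knowledge, the case of inertia together with an unknown future ($r\ge2$ on a tree of histories) is new, as is its optimality. We take from \cite{fil,fs} the sets $\Gamma_\ell$ and the induction on labeled bases, and from \cite{shv02,shv08,bm} the clustering argument. All of these steps are proved below in the form we need.

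\section{Notation and Preliminaries}

\subsection{Notation}
Fix integers $n,r\ge1$ and let $D=nr$. We write $|\cdot|$ for the Euclidean norm and for cardinality, and $e_a$ for the standard basis vectors. The statement $|f^{(r)}|\le M$ means that $f$ is $C^{r-1}$ and $f^{(r-1)}$ is $M$-Lipschitz. The letters $c,C$ denote positive constants that may change from line to line.

Let $\cP$ be the $D$-dimensional space of $\R^n$-valued polynomials in $t$ of degree less than $r$. Let $\cI=\{0,\dots,r-1\}\times\{1,\dots,n\}$. The \emph{weight} of $\alpha=(j,a)\in\cI$ is $w(\alpha)=r-j$. For $A\subset\cI$ put $w(A)=\sum_{\alpha\in A}w(\alpha)$, and let $W=w(\cI)$. We call $A$ \emph{monotone} if $(j,a)\in A$ and $j<r-1$ imply $(j+1,a)\in A$.

The coordinates and the norm of $Q\in\cP$ at time $\tau$ and scale $\delta>0$ are
\[
[Q]^{\tau,\delta}_{(j,a)}=\frac{Q_a^{(j)}(\tau)}{j!\,\delta^{r-j}},\qquad
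\|Q\|_{\tau,\delta}=\max_{\alpha\in\cI}\big|[Q]^{\tau,\delta}_\alpha\big|.
\]
For $\delta=0$, a bound $\|Q\|_{\tau,0}\le M$ means $Q=0$. The definition and the binomial formula give
\begin{align}
\|Q\|_{\tau,\delta}&\le(\delta'/\delta)\|Q\|_{\tau,\delta'},\label{eq:n1}\\
\big|[Q]^{\tau',\delta}_\alpha-[Q]^{\tau,\delta}_\alpha\big|&\le2^r\frac{|\tau-\tau'|}{\delta}\|Q\|_{\tau,\delta},\label{eq:n2}\\
\|Q\|_{\tau',\delta}&\le(2K)^r\|Q\|_{\tau,\delta'}.\label{eq:n3}
\end{align}
Here \eqref{eq:n1} holds for $\delta'\le\delta$, \eqref{eq:n2} for $|\tau-\tau'|\le\delta$, and \eqref{eq:n3} whenever $K\ge1$ and both $\delta'$ and $|\tau-\tau'|$ are at most $K\delta$.

\subsection{Preliminaries}
We use Helly's theorem \cite{dgk}: if every subfamily of at most $D+1$ members of a family of convex sets in $\R^D$ has a common point, then so does the whole family, provided it is finite or its members are compact.

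\begin{lemma}\label{lem:chain}
Let $\Phi$ be smooth near a compact subset $X$ of a Euclidean space. There is $C=C(\Phi,X,r)$ such that every $f:[0,\infty)\to X$ with $|f^{(r)}|\le M$ satisfies $|(\Phi\circ f)^{(r)}|\le CM$.
\end{lemma}
\begin{proof}
The Landau--Kolmogorov inequality on the half-line \cite{kz} gives $\sup|f^{(j)}|\le C(\sup|f|)^{1-j/r}M^{j/r}$ for $1\le j\le r$. Each term of $(\Phi\circ f)^{(r)}$ is a bounded derivative of $\Phi$ applied to derivatives of $f$ whose orders add up to $r$.
\end{proof}

\subsection{Causal Strategies}
Uncertainty is described by an arbitrary nonempty set $\Sigma$ of \emph{scenarios}. The controller knows $\Sigma$ but not the true scenario $\sigma$, of which it observes only a signal $y_\sigma(t)$, $t\ge0$.

A \emph{node} is a history $\nu=(t,y_\sigma|_{[0,t)})$. We write $t_\nu=t$ and say that $\sigma$ passes through $\nu$. The node with $t=0$ is the root $o$. The nodes form a tree with metric
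\[
\dist(\nu,\nu')=t_\nu+t_{\nu'}-2\bar t\ \ge\ |t_\nu-t_{\nu'}|,
\]
where $\bar t\le\min(t_\nu,t_{\nu'})$ is the largest time such that the histories agree on $[0,\bar t)$. We abbreviate $\|\cdot\|_{t_\nu,\delta}$ to $\|\cdot\|_{\nu,\delta}$.

Consider the system $x^{(r)}=u$ in $\R^n$. We identify its state with the Taylor polynomial of $x$ of degree $r-1$, called its jet, and fix an initial state $P_{\rm in}\in\cP$.

\begin{definition}
A \emph{strategy} is a family $F$ of curves $F_\sigma:[0,\infty)\to\R^n$ with initial jet $P_{\rm in}$ that is \emph{causal}: if $y_\sigma=y_{\sigma'}$ on $[0,t)$, then $F_\sigma=F_{\sigma'}$ on $[0,t]$. It has \emph{effort} at most $M$ if $|F_\sigma^{(r)}|\le M$ for all $\sigma$. Its jet at a node $\nu$ is denoted by $J_\nu F$.
\end{definition}

\begin{definition}
A \emph{requirement} $s$ consists of a node $\nu_s$, with time $t_s$, and a closed convex set $K_s\subset\R^n$. A strategy \emph{meets} $s$ if $F_\sigma(t_s)\in K_s$ for the scenarios through $\nu_s$.
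\end{definition}

Many requirements may share a node. This is how constraints that depend on unmeasured quantities are represented.

\section{A Finiteness Principle for\\ Field of View Constraints}

We first state the camera problem and put it in convex form. We then prove the general theorem and apply it.

\paragraph{Agent kinematics}
The agent has pose $(p,R)\in\R^3\times SO(3)$, and $e_c$ is the unit optical axis in the body frame. A reference pose $(p^*(t),R^*(t))$ is available online and does not depend on the control. For a length $L>0$, the deviation from it is
\[
e=R^{*T}(p-p^*)/L,\qquad z=R^{*T}Re_c .
\]
Roll about the optical axis plays no role. The agent is fully actuated, so a \emph{controller} is any causal family of curves $(e_\sigma,z_\sigma)$ in $\R^3\times S^2$ with a given initial jet. Its effort is the bound on $|(e,z)^{(r)}|$. Thus $r=1$ and $r=2$ correspond to the velocity and acceleration control of \cite{tst}, while $r=4$ corresponds to a snap-controlled quadrotor with a gimbal. In \emph{pose mode} both $e$ and $z$ are controlled. In \emph{pointing mode} $e\equiv0$.

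\paragraph{Sensing model}
A scenario specifies the motion of $N\ge1$ features and all measurement errors. Let $q_i^\sigma(t)$ be the position of feature $i$, in the same frame and units as $e$. For a half-aperture $\psi\in(0,\pi/2)$, a point $q$ is \emph{in view} if
\begin{equation}\label{eq:view}
z^T(q-e)\ge|q-e|\cos\psi .
\end{equation}
This is the barrier constraint of \cite{tst} multiplied by the distance.

Our one assumption on sensing is that $y_\sigma$ does not depend on the control. In pointing mode this holds for the bearings $q_i/|q_i|$, and \eqref{eq:view} then involves no distance. In pose mode, $y_\sigma$ may consist of position estimates with arbitrary errors. Errors that depend on the viewpoint are covered only conservatively, by admitting all possible readings as scenarios.

\paragraph{Control task}
For a given $\theta\in(0,\pi/2)$, the agent must remain in the tracking tube
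\[
\cT=\{(e,z):\ z^Te_c\ge\cos\theta,\ \ |e|\le z^Te_c\}.
\]
The tube allows a pointing error $\theta$ and, depending on the pointing, a position error between $L\cos\theta$ and $L$. For $I\subset[N]=\{1,\dots,N\}$, let $M(I)\in[0,\infty]$ be the infimal effort of the controllers that remain in $\cT$ and keep the features of $I$ in view, at all times and in all scenarios. These controllers may use the whole signal $y_\sigma$.

\begin{problem}\label{prob}
Determine $M([N])$, up to a factor independent of the scene, from the values $M(I)$ on sets of bounded size.
\end{problem}

\paragraph{Convex form of the constraint}
Condition \eqref{eq:view} is not convex in $(e,z)$. As with reprojection constraints in multiple-view geometry \cite{kahl}, convexity appears in redundant coordinates. We use the Pl\"ucker coordinates of the optical axis together with the position along it. On the six-dimensional affine space of triples $(\zeta,m_0,m)\in\R^3\times\R\times\R^3$ with $\zeta^Te_c=1$, define the closed convex sets
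\begin{align*}
K_\cT&=\{|\zeta|\le1/\cos\theta,\ \ m_0^2+|m|^2\le1\},\\
K(q)&=\{|\zeta\times q-m|\le(\zeta^Tq-m_0)\tan\psi\}.
\end{align*}
Define also the smooth maps
\begin{align*}
\Phi(e,z)&=(\zeta,\ \zeta^Te,\ \zeta\times e),\quad\text{where }\zeta=z/(z^Te_c),\\
\Psi(\zeta,m_0,m)&=\Big(\frac{m_0\zeta+m\times\zeta}{|\zeta|^2},\ \frac{\zeta}{|\zeta|}\Big).
\end{align*}

\begin{lemma}\label{lem:lift}
$\Psi\circ\Phi$ is the identity on $\cT$. If $(e,z)\in\cT$ has $q$ in view, then $\Phi(e,z)\in K_\cT\cap K(q)$. Conversely, $\Psi$ maps every point of $K_\cT\cap K(q)$ to a point of $\cT$ that has $q$ in view.
\end{lemma}
\begin{proof}
The first claim follows from $(\zeta\times e)\times\zeta=|\zeta|^2e-(\zeta^Te)\zeta$. Next, $|\zeta|=1/(z^Te_c)$ and $(\zeta^Te)^2+|\zeta\times e|^2=|\zeta|^2|e|^2$, while \eqref{eq:view} is equivalent to
\[
|\zeta\times(q-e)|\le\zeta^T(q-e)\tan\psi .
\]
This proves the second claim. Finally let $(e,z)=\Psi(\zeta,m_0,m)$, and let $\Pi$ be the orthogonal projection onto $\zeta^\perp$. Then $\zeta^Te=m_0$ and $\zeta\times e=\Pi m$, so $\zeta\times(q-e)=\Pi(\zeta\times q-m)$. The third claim follows because $\Pi$ does not increase norms.
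\end{proof}

\subsection{Chains of Integrators}

\begin{theorem}\label{th:main}
There is $C=C(n,r)$ with the following property. Take any set of scenarios with their signals, any initial state, any family of requirements, and $M>0$. If every subfamily of at most $2^{nr}$ requirements is met by a strategy of effort at most $M$, then the whole family is met by a strategy of effort at most $CM$.
\end{theorem}

\begin{remark}
The proof counts, with weights, the directions in which the state can be moved without making a small subproblem infeasible. We choose a target state at each node. Where nearby targets agree, the controller can blend from one to the next. Where they disagree, their difference is a new free direction, so the local problem is easier and induction applies. Replanning is triggered by the observed history, which makes the blending causal.
\end{remark}

We need some definitions and intermediate results. Write each requirement as a condition on the jet, with $\cK_s=\{P\in\cP:P(t_s)\in K_s\}$. Add the \emph{initial} requirement $\cK_s=\{P_{\rm in}\}$ at the root. Add also, at every node $\nu$, a \emph{void} requirement $\cK_s=\cP$, denoted again by $\nu$. The distance between two requirements is that between their nodes. An \emph{$M$-field} on a finite set $S$ of requirements is a choice of $P_s\in\cK_s$ such that
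\[
\|P_s-P_{s'}\|_{t_s,\dist(s,s')}\le M\qquad\text{for all }s,s'\in S.
\]
Let $k_0=1$ and $k_{\ell+1}=(D+1)k_\ell+1$. For $0\le\ell\le2W+2$, let $\Gamma_\ell(\nu,M)$ be the set of $P\in\cP$ such that, for each $S$ with $|S|\le k_\ell$, some $M$-field on $S\cup\{\nu\}$ takes the value $P$ at $\nu$. This set is convex, grows with $M$ and shrinks with $\ell$. It lies in $\cK_s$ for every requirement $s$ at $\nu$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:cluster}
If every set of at most $2^D$ requirements carries an $M$-field, then every set of at most $k$ requirements carries a $CM$-field, with $C=C(n,r,k)$.
\end{lemma}

For given $(\nu,\delta)$, let $Z:\cP\to\cP$ multiply by $(t-t_\nu)/\delta$ and discard the term in $(t-t_\nu)^r$. In coordinates, $Z$ moves entry $(j,a)$ to $(j+1,a)$ and drops the entries with $j=r-1$.

\begin{lemma}\label{lem:gamma}
(a) If $P\in\Gamma_\ell(\nu,M)$ and $\ell\ge1$, then for every node $\nu'$ there is $P'\in\Gamma_{\ell-1}(\nu',M)$ with $\|P'-P\|_{\nu',\dist(\nu,\nu')}\le M$.

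(b) If $P\pm V\in\Gamma_\ell(\nu,M)$ and $\|V\|_{\nu,\delta}\le M$, then $P\pm ZV\in\Gamma_\ell(\nu,CM)$, with $C=C(n,r)$.
\end{lemma}

We refer to (a) as \emph{transporting} $P$ to $\nu'$.

\begin{definition}
Let $A\subset\cI$ and $M\ge1$. A polynomial $P\in\Gamma_\ell(\nu,M)$ has an \emph{$(A,\ell,M)$-basis at $(\nu,\delta)$} if there are $V_\alpha\in\cP$, $\alpha\in A$, such that
\begin{equation}\label{eq:basis}
P\pm V_\alpha/M\in\Gamma_\ell(\nu,M),\qquad\|V_\alpha\|_{\nu,\delta}\le M,
\end{equation}
and the matrix $([V_\alpha]_\gamma^{t_\nu,\delta})_{\gamma,\alpha\in A}$ is the identity.
\end{definition}

\begin{remark}\label{rem:cramer}
Suppose that \eqref{eq:basis} holds, but the matrix only has determinant at least $c$ in absolute value. Then $P$ has an $(A,\ell,C)$-basis with $C=C(D,M,c)$. Indeed, Cramer's rule gives the required vectors as bounded combinations of the $V_\alpha$, and $\Gamma_\ell$ is convex.
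\end{remark}

\begin{lemma}\label{lem:basis}
Let $P$ have an $(A,\ell,M)$-basis at $(\nu,\delta)$. There are $C$ and $\epsilon\in(0,1]$, depending only on $n,r,M$, such that:

(a) $P$ has an $(A',\ell,C)$-basis at $(\nu,\delta)$ with $A'$ monotone and $w(A')\ge w(A)$.

(b) For $0<\delta'\le\delta$, either $P$ has an $(A,\ell,2M)$-basis at $(\nu,\xi)$ for all $\xi\in[\delta',\delta]$, or it has an $(A',\ell,C)$-basis at $(\nu,\delta')$ with $w(A')>w(A)$.

(c) If $\ell\ge1$ and $\dist(\nu,\nu')\le\epsilon\delta$, then some $P'$ has an $(A,\ell-1,C)$-basis at $(\nu',\delta)$ and satisfies $\|P'-P\|_{\nu',\delta}\le1$ and $[P'-P]_\alpha^{t_{\nu'},\delta}=0$ for all $\alpha\in A$.
\end{lemma}
\begin{proof}
If $A$ is empty, (a) and (b) are trivial and (c) follows by transport and \eqref{eq:n1}. Assume that $A$ is nonempty.

(a) By Lemma~\ref{lem:gamma}(b), the vectors $Z^iV_\alpha$, $0\le i<r$, satisfy \eqref{eq:basis} with a larger constant. Let $G$ be the matrix with these columns and with rows ordered lexicographically in $(j,a)$. Let $A'$ index the rows that are not in the span of earlier rows. Equivalently, $A'$ lists the positions of the first nonzero entries of vectors in the column space. This space is invariant under $Z$, so $A'$ is monotone.

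For each $\bar j$, the number of elements of $A'$ with $j\le\bar j$ is the rank of the rows with $j\le\bar j$. It is at least the corresponding number for $A$, since the rows in $A$ are independent. Summing over $\bar j=0,\dots,r-1$ gives $w(A')\ge w(A)$.

Consider now the largest absolute value of a minor of $G$ whose row set is monotone and has weight at least $w(A)$. We have shown that it is positive. It is a continuous function of the coordinates of the $V_\alpha$, which range over a compact set determined by $A$ and $M$. Hence it is at least $c$, and Remark~\ref{rem:cramer} applies.

(b) We use downward induction on $w(A)$. For $\xi\le\delta$, put $V_\alpha^\xi=(\xi/\delta)^{w(\alpha)}V_\alpha$, so that
\[
[V_\alpha^\xi]^{t_\nu,\xi}_\gamma=(\xi/\delta)^{w(\alpha)-w(\gamma)}[V_\alpha]^{t_\nu,\delta}_\gamma .
\]
If these numbers are at most $2M$ in absolute value for all $\xi\in[\delta',\delta]$, the first alternative holds. Otherwise their largest absolute value equals $2M$ at some such $\xi$, for some pair $(\alpha,\gamma)$. Necessarily $w(\gamma)>w(\alpha)$ and $\gamma\notin A$, so this cannot occur when $A=\cI$. The minor with rows $(A\setminus\{\alpha\})\cup\{\gamma\}$ equals $\pm2M$. Remark~\ref{rem:cramer} gives a basis of larger weight at $(\nu,\xi)$. The induction hypothesis, applied to this basis, yields the second alternative.

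(c) Transport $P\pm V_\alpha/M$ to $Q_\alpha^\pm\in\Gamma_{\ell-1}(\nu',M)$. By \eqref{eq:n1}, the errors are at most $M\epsilon$ in $\|\cdot\|_{\nu',\delta}$. Let $\bar Q$ be the mean of all the $Q_\alpha^\pm$, and let $U_\alpha=(Q_\alpha^+-Q_\alpha^-)/2$. Then $\|\bar Q-P\|_{\nu',\delta}\le M\epsilon$, and by convexity
\[
\bar Q+\textstyle\sum_\alpha x_\alpha U_\alpha\in\Gamma_{\ell-1}(\nu',M)\quad\text{if all }|x_\alpha|\le1/D .
\]
By \eqref{eq:n2}, the $U_\alpha$ have bounded norms at $(\nu',\delta)$, and the matrix of their $A$-coordinates is within $C\epsilon$ of $1/M$ times the identity. For small $\epsilon$ we can therefore choose $|x_\alpha|\le C\epsilon\le1/(2D)$ so that $P'=\bar Q+\sum x_\alpha U_\alpha$ has the same $A$-coordinates as $P$, and $\|P'-P\|_{\nu',\delta}\le1$. Since $P'\pm U_\alpha/(2D)\in\Gamma_{\ell-1}(\nu',M)$, Remark~\ref{rem:cramer} applies.
\end{proof}

A \emph{plan} from $\nu$ of duration $T$ is a causal family of curves on $[t_\nu,t_\nu+T]$, one for each scenario through $\nu$, with a common jet at $t_\nu$. It is \emph{safe} if its jet lies in $\cK_s$ for each requirement $s$ at a node that it visits.

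\begin{proposition}\label{prop:plan}
Suppose that only finitely many requirements are not void. Let $\bar w\in\{0,\dots,W\}$ and $\ell=2(W-\bar w)+2$. Let $P_0$ have an $(A,\ell,M)$-basis at $(\nu_0,\delta_0)$ with $w(A)\ge\bar w$. Then there is a safe plan $F$ from $\nu_0$, of duration $\delta_0/C$ and effort at most $C$, with $\|J_{\nu_0}F-P_0\|_{\nu_0,\delta_0}\le C$. Here $C=C(n,r,M)$.
\end{proposition}
\begin{proof}
We use downward induction on $\bar w$, starting from the vacuous case $\bar w=W+1$. All constants depend only on $n,r,M$.

\emph{Step 1: targets.}
By Lemma~\ref{lem:basis}(a), we may enlarge $M$ and assume that $A$ is monotone. Let $\cL\subset\cP$ be the subspace on which the $A$-coordinates vanish. By monotonicity, $\cL$ is defined by a degree bound on each component, so it does not depend on time or scale.

Let $B$ be the set of nodes within $\epsilon\delta_0$ of $\nu_0$. By Lemma~\ref{lem:basis}(c), for each $\nu\in B$ we can fix $P_\nu$ with an $(A,\ell-1,M_1)$-basis at $(\nu,\delta_0)$, where $M_1$ is a constant, such that
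\begin{equation}\label{eq:target}
P_\nu-P_0\in\cL,\qquad\|P_\nu-P_0\|_{\nu,\delta_0}\le1 .
\end{equation}

\emph{Step 2: time scales.}
Let $\kappa=2^{-r-2}/(3DM_1^2)$. Choose $\rho_{\min}\in(0,\delta_0]$ so that distinct nodes with non-void requirements are more than $2\rho_{\min}$ apart. Call $(\mu,\mu',\delta)\in B\times B\times(0,\delta_0]$ a \emph{conflict} if $\|P_\mu-P_{\mu'}\|_{\mu,\delta}\ge1$. Let $\rho(\nu)$ be the larger of $\rho_{\min}$ and
\[
\sup_{\text{conflicts}}\Big(\delta-\frac{\dist(\nu,\mu)+\dist(\mu,\mu')}{\kappa}\Big).
\]
Then $\rho\le\delta_0$ and $\rho$ is $(1/\kappa)$-Lipschitz. Moreover, for $\nu,\nu'\in B$,
\begin{equation}\label{eq:agree}
\dist(\nu,\nu')\le\kappa\rho(\nu)\ \Rightarrow\ \|P_\nu-P_{\nu'}\|_{\nu,\rho(\nu)}\le C .
\end{equation}
If $3\rho(\nu)>\delta_0$, this follows from \eqref{eq:target} and \eqref{eq:n3}. Otherwise $(\nu,\nu',3\rho(\nu))$ is not a conflict, since that would give $\rho(\nu)\ge2\rho(\nu)$, and \eqref{eq:n3} applies again.

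\emph{Step 3: local plans.}
We claim that from each $\nu\in B$ there is a safe plan $F^\nu$, of duration $c_1\rho(\nu)$ and effort at most $C$, with
\begin{equation}\label{eq:local}
\|J_\nu F^\nu-P_\nu\|_{\nu,\rho(\nu)}\le C .
\end{equation}

Suppose first that $\rho(\nu)=\rho_{\min}$. At most one node within $\rho_{\min}$ of $\nu$ has non-void requirements. Transport $P_\nu$ to that node, if it exists, and follow the resulting polynomial in every scenario. If it does not exist, follow $P_\nu$. This plan is safe for a time $\rho_{\min}$, has zero effort, and satisfies \eqref{eq:local} by \eqref{eq:n3}.

Suppose now that $\rho(\nu)>\rho_{\min}$, and put $\delta'=\rho(\nu)/2$. By the induction hypothesis, it suffices to find $\tilde P$ with $\|\tilde P-P_\nu\|_{\nu,\delta'}\le1$ that has an $(A',\ell-2,C)$-basis at $(\nu,\delta')$ with $w(A')>w(A)$.

By the definition of $\rho$, there is a conflict $(\mu,\mu',\delta)$ with $\delta>\delta'$ and with $\mu,\mu'$ within $\kappa\delta$ of $\nu$. By Lemma~\ref{lem:basis}(b), either $\tilde P=P_\nu$ works, or $P_\nu$ has $(A,\ell-1,2M_1)$-bases $(V_\alpha)$ at scale $\delta$ and $(V'_\alpha)$ at scale $\delta'$. Assume the latter, and write $\Gamma=\Gamma_{\ell-2}(\nu,2M_1)$.

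By \eqref{eq:n3}, $\|P_\mu-P_{\mu'}\|_{\nu,\delta}\ge2^{-r}$. Hence one of the two nodes, say $\mu$, satisfies $\|P_\mu-P_\nu\|_{\nu,\delta}\ge2^{-r-1}$. Transport $P_\mu$ to some $Q\in\Gamma$, so that $\|Q-P_\mu\|_{\nu,\delta}\le M_1\kappa$. Since $P_\mu-P_\nu\in\cL$, the $A$-coordinates $x_\alpha$ of $Q-P_\nu$ at $(\nu,\delta)$ satisfy $|x_\alpha|\le M_1\kappa$. By the choice of $\kappa$, the point $P_\nu-\sum x_\alpha V_\alpha$ lies in $\Gamma$. Put
\[
X=\tfrac12\big(Q-P_\nu-\textstyle\sum_\alpha x_\alpha V_\alpha\big).
\]
Then $X\in\cL$ and $P_\nu+X\in\Gamma$, and
\[
\|X\|_{\nu,\delta'}\ge\|X\|_{\nu,\delta}\ge\tfrac12(2^{-r-1}-3DM_1^2\kappa)=2^{-r-3}.
\]
Scale $X$ down until $\|X\|_{\nu,\delta'}=2^{-r-3}$. This norm is attained at some coordinate $\gamma\notin A$. Let $\tilde P=P_\nu+X/2$. By convexity, $\Gamma$ contains $\tilde P\pm X/2$ and $\tilde P\pm V'_\alpha/(4M_1)$. The coordinates in $A\cup\{\gamma\}$ of the $V'_\alpha$ and $X$ form a triangular matrix with determinant $\pm2^{-r-3}$. Remark~\ref{rem:cramer} proves the claim.

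\emph{Step 4: causal blending.}
Let $\lambda=\min(c_1/3,\kappa/2)$ and $t_0=t_{\nu_0}$. Along a scenario through $\nu_0$, and as long as $t_i\le t_0+\epsilon\delta_0$, let $\nu_i$ be its node at time $t_i$ and put
\[
\rho_i=\rho(\nu_i),\qquad t_{i+1}=t_i+\lambda\rho_i .
\]
There are finitely many steps because $\rho\ge\rho_{\min}$. The Lipschitz bound gives $\rho_i/\rho_{i-1}\in[1/2,3/2]$. Therefore both $F^{\nu_{i-1}}$ and $F^{\nu_i}$ are defined on $[t_i,t_{i+1}]$.

Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. Set $F=F^{\nu_0}$ on $[t_0,t_1]$. On $[t_i,t_{i+1}]$, for $i\ge1$, set
\[
F=F^{\nu_{i-1}}+\chi\Big(\frac{t-t_i}{\lambda\rho_i}\Big)\big(F^{\nu_i}-F^{\nu_{i-1}}\big).
\]
The nodes $\nu_i$ with $t_i\le t$ are determined by the signal on $[0,t)$, so $F$ is causal. It meets the position requirements by convexity. The initial requirement matters only if $\nu_0=o$, and then $F^{\nu_0}$ meets it.

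By \eqref{eq:agree}, \eqref{eq:local} and Taylor's theorem, the $j$-th derivative of $F^{\nu_i}-F^{\nu_{i-1}}$ is at most $C\rho_i^{r-j}$ on $[t_i,t_{i+1}]$, for $0\le j\le r$. Leibniz's rule then bounds the effort of $F$ by $C$. The bound on $J_{\nu_0}F-P_0$ follows from \eqref{eq:target} and \eqref{eq:local}. Restricting $F$ to the duration $\epsilon\delta_0$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The jets of a strategy of effort at most $M$ form a $(2^r+1)M$-field on any finite set of requirements that it meets. To see this, compare two nodes with their last common ancestor, using Taylor's theorem and \eqref{eq:n3}. By Lemma~\ref{lem:cluster}, every set of at most $k_{2W+2}+1$ requirements then carries a $C_0M$-field, with $C_0=C_0(n,r)$. Rescale $\R^n$ so that $C_0M=1$. Adding the initial requirement to any set $S$ shows that $P_{\rm in}\in\Gamma_{2W+2}(o,1)$. Hence $P_{\rm in}$ has an $(\emptyset,2W+2,1)$-basis at $(o,\delta_0)$ for every $\delta_0$.

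If the family is finite, apply Proposition~\ref{prop:plan} with $\bar w=0$, taking $\delta_0$ so large that the plan outlasts all its requirements. Continuing with zero input gives a strategy of effort at most $C$ that meets them all.

In general, the curves with initial jet $P_{\rm in}$ and effort at most $C$ form a compact set under locally uniform convergence. By Tychonoff's theorem, so do the families of such curves indexed by $\Sigma$. Causality and each requirement are closed conditions. The finite case shows that these conditions have the finite intersection property, so some strategy satisfies all of them.
\end{proof}

\subsection{Multiple Features}
We can now solve Problem~\ref{prob}.

\begin{theorem}\label{th:fov}
Consider the fully actuated agent above, with tube $\cT$ and with a signal that does not depend on the control. Let $k=64^r$ in pose mode and $k=4^r$ in pointing mode. There is $C=C(r,\theta)$ such that
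\begin{equation}\label{eq:fov}
\max_{|I|\le k}M(I)\ \le\ M([N])\ \le\ C\max_{|I|\le k}M(I).
\end{equation}
In particular, $C$ does not depend on $N$, $\psi$, $L$, the initial state, the distances and motions of the features, or the measurement errors.
\end{theorem}
\begin{proof}
The first inequality is clear. For the second, let $M>\max_{|I|\le k}M(I)$. For every $\sigma$, $t$ and $i$, impose the requirement $K_\cT\cap K(q_i^\sigma(t))$ at the node of $\sigma$ at time $t$. Take as initial state the image under $\Phi$ of the given initial jet.

In pose mode $n=6$, and any $2^{6r}$ requirements involve at most $k$ features. Some controller of effort at most $M$ serves these features. By Lemmas~\ref{lem:chain} and~\ref{lem:lift}, its image under $\Phi$ meets these requirements with effort at most $CM$. Theorem~\ref{th:main} gives a strategy $F$ that meets all requirements with effort at most $CM$. It remains in the compact set $K_\cT$. By the same lemmas, $\Psi\circ F$ has the given initial jet, remains in $\cT$, keeps all features in view, and has effort at most $CM$.

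In pointing mode, the same argument applies on the plane $m_0=0$, $m=0$, where $n=2$.
\end{proof}

The result can also be stated for safe sets. Let $\cC_I(M)$ consist of the pairs (node, state) from which some controller of effort at most $M$ remains in $\cT$ and keeps the features of $I$ in view. This is the largest controlled invariant set for that task. Applying the preceding proof to the scenarios through a node gives the following.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:fov}, for every $M>0$,
\[
\bigcap_{|I|\le k}\cC_I(M)\ \subset\ \cC_{[N]}(CM)\ \subset\ \bigcap_{|I|\le k}\cC_I(CM).
\]
\end{corollary}

\begin{remark}
Suppose that each group of $k$ features has its own barrier certificate, valid for the input bound $M$. Then every state accepted by all the certificates is safe for all $N$ features under the bound $CM$. The certificates need not share a control input, a class $\cK$ function or a backup controller.
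\end{remark}

\section{Counterexamples}\label{sec:examples}
This section shows that the numbers $2^{nr}$ and $4^r$ cannot be lowered, that a constant factor is needed in Theorem~\ref{th:main}, and that full actuation cannot be dropped.

\begin{proposition}\label{prop:sharp}
For all $n$ and $r$, Theorem~\ref{th:main} fails for every constant if $2^{nr}$ is replaced by $2^{nr}-1$. In pointing mode, for all $r,\psi,\theta$, the upper bound in \eqref{eq:fov} fails for every constant if $k=4^r-1$, even with exact bearings and smooth feature motions.
\end{proposition}
\begin{proof}
\emph{Construction.}
For small $\varepsilon>0$, let $T=\varepsilon^{-D}$ and define $1=\delta_1<\dots<\delta_D<T$ by
\begin{equation}\label{eq:scales}
\delta_{i+1}^{\,r-\lfloor i/n\rfloor}=\varepsilon^{-i},\qquad0\le i<D .
\end{equation}
The scenarios are the strings $b\in\{0,1\}^D$, and bit $b_i$ is revealed at time $T-\delta_i$. Let $|b|=\sum b_i$ and $P_{\rm in}=0$. Define
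\[
\Lambda_x(f)=\sum_{a=0}^{n-1}(\varepsilon x)^a f_{a+1}\big(T+(\varepsilon x)^n\big).
\]
In scenario $b$, impose the single half-space requirement
\begin{equation}\label{eq:hard}
(-1)^{|b|}\Lambda_{|b|}(F_b)\ge1 .
\end{equation}
For $l=nj+a<D$ with $0\le a<n$, the polynomial $E_l=\varepsilon^{-l}(t-T)^je_{a+1}$ satisfies $\Lambda_x(E_l)=x^l$. The $E_l$ form a basis of $\cP$. Constants below do not depend on $\varepsilon$.

\emph{All requirements together need effort at least $c$.}
Let $F$ have effort at most $M$. Its jet $P_{b,i}$ at time $T-\delta_i$ does not depend on $b_1,\dots,b_i$. Write
\[
F_b=(F_b-P_{b,1})+\sum_{i=1}^{D-1}(P_{b,i}-P_{b,i+1})+P_{b,D},
\]
and insert this in the sum of \eqref{eq:hard} over $b$. The first term contributes at most $CM$, by Taylor's theorem. An alternating sum over $i$ bits annihilates $|b|^l$ for $l<i$. Hence the last term contributes nothing, and in $\Lambda_x(P_{b,i}-P_{b,i+1})$ only the powers $x^l$ with $l\ge i$ matter. By Taylor's theorem and \eqref{eq:scales}, their coefficients are at most
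\[
CM\varepsilon^l\delta_{i+1}^{\,r-\lfloor l/n\rfloor}\le CM
\]
in absolute value. Therefore $2^D\le CM$.

\emph{All but one need effort at most $C\varepsilon$.}
We first claim that each $f:\{0,1\}^h\to\R$ with $\sum_b(-1)^{|b|}f(b)=0$ has the form
\begin{equation}\label{eq:cube}
f(b)=g(|b|)+\sum_{i=1}^h b_i\,g_{i,b_{i+1},\dots,b_h}(|b|),
\end{equation}
with polynomials of degrees $\deg g\le h-1$ and $\deg g_{i,\dots}\le i-2$. A negative degree denotes the zero polynomial. The claim is trivial for $h=0$. For $h\ge1$, the restrictions of $f$ to $b_h=0$ and $b_h=1$ have the same alternating sum over the other bits. Both restrictions of $|b|^{h-1}$ have alternating sum $(-1)^{h-1}(h-1)!$. After subtracting a multiple of $|b|^{h-1}$, we can thus apply the induction hypothesis to each half. Express both results in the variable $|b|$. Their first terms differ by a polynomial of degree at most $h-2$, which serves as $g_h$. This proves the claim.

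Now omit one requirement. Put $f(b)=2(-1)^{|b|}$ at the other strings, and choose the remaining value so that the alternating sum vanishes. In \eqref{eq:cube}, replace each monomial $|b|^l$ by $E_l$ times a smooth cutoff. The cutoff rises over $[0,T]$ for the terms of $g$, and over $[T-\delta_i,T]$ for those of $g_{i,\dots}$. It falls back to zero over $[2T,3T]$. The resulting strategy is causal and bounded, and it satisfies the retained requirements \eqref{eq:hard} with value $2$. Each cutoff of length $T$ costs at most $C\varepsilon^{-l}/T\le C\varepsilon$. Each of the others has $l\le i-2$ and, by \eqref{eq:scales}, costs at most $C\varepsilon^{-l}\delta_i^{\lfloor l/n\rfloor-r}\le C\varepsilon$. Letting $\varepsilon\to0$ proves the first statement.

\emph{Realization by features.}
Take $n=2$ and write $\zeta=e_c+x$ with $x\perp e_c$. Requirement $b$ reads $u_b^Tx(t_b)\ge h_b$, with $|u_b|=1$ and $h_b>0$. Scale the $h_b$ and the strategies above by a small $\eta>0$. Let
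\[
\beta_b=e_c\cos\phi_b+u_b\sin\phi_b,\qquad\phi_b=\psi+\arctan(\eta h_b).
\]
The axes within $\psi$ of $\beta_b$ lie on one side of the plane tangent to that cone along its ray nearest to $e_c$. Thus seeing $\beta_b$ implies $u_b^Tx\ge\eta h_b$. The scaled strategies that retain requirement $b$ see $\beta_b$ strictly at $t_b$, because for them
\[
z^T\beta_b=\cos\psi+\eta h_b\sin\psi+O(\eta^2).
\]
For small $\eta$, all the scaled strategies keep $z$ within $\min(\theta,\psi/2)$ of $e_c$.

Use one feature for each $b$. All bearings rest at $e_c$, with two exceptions. If $b_i=1$, they all make a brief motion of size less than $\psi/4$, starting at $T-\delta_i$. In scenario $b$, feature $b$ also moves along a great circle to $\beta_b$, reaches it at $t_b$, and returns. If this excursion is short enough, the finitely many strategies that retain requirement $b$ see both $e_c$ and $\beta_b$ throughout it, and hence see the feature. By Lemma~\ref{lem:chain}, $M([N])\ge c\eta$, whereas $M(I)\le C\varepsilon\eta$ for every proper subset $I$ of the $N=4^r$ features.
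\end{proof}

\begin{remark}
Larger groups do not bring the constant of Theorem~\ref{th:main} down to one. Take $n=2$, $r=1$, one scenario and $x(0)=0$. Require $x_1(1)=1$ and $x_2(j/N)=(1-(-1)^j)/(2N)$ for $j=1,\dots,N$. Each coordinate has total variation at least $1$, so the effort is at least $\sqrt2$. For $N>2k$, any $k$ requirements can be met with effort $1/(1-2k/N)$: move $x_2$ only in the time slots adjacent to them, and $x_1$ in the others.
\end{remark}

Finally, consider a quadrotor $\ddot p=-ge_3+fRe_3$, with thrust $f\ge0$ and a body-fixed forward camera $e_c=e_1$. Take $r=4$, $p^*=0$, $L=1$ and $R^*$ equal to the identity, and start from hover at the reference. Underactuation adds the constraint
\begin{equation}\label{eq:under}
z^T(\ddot p+ge_3)=0 .
\end{equation}

\begin{proposition}
For every $k$ and all $0<M'<M$, there is a scene, fully known in advance, with the following property. The quadrotor can remain in $\cT$ and keep any $k$ features in view with effort at most $M'$, but it cannot do so for all features with effort at most $M$.
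\end{proposition}
\begin{proof}
Divide $[0,T]$ into $k+1$ slots of length $\tau$. Let $s_j(t)\in[0,1]$ be smooth, equal to $1$ on slot $j$, and zero at distance $\tau/4$ or more from it. Let $s_0(t)\in[0,1]$ be smooth, with $s_0(T)=1$ and $s_0=0$ before $T-\tau/4$. The features are
\begin{align*}
q_j^\pm&=d\,(e_1\cos\psi\pm s_je_2\sin\psi),\quad j=1,\dots,k+1,\\
q_0^\pm&=e_1/2\pm s_0e_2\tan\psi .
\end{align*}
Any $k$ features omit both $q_j^+$ and $q_j^-$ for some $j\ge1$. During the middle half of slot $j$, they all lie on the positive $e_1$ axis. Let the quadrotor move smoothly from $0$ to $-e_1/2$ in that interval, and hover with $z=e_1$ otherwise. Its pitch is $O(\tau^{-2})$ and its effort is $O(\tau^{-4})$. For a large $\tau$, independent of $d$, it therefore remains in $\cT$ and sees the $k$ features with effort at most $M'$.

Fix this $\tau$, and suppose that effort $M$ suffices for all features along a sequence $d\to\infty$. A subsequence of the trajectories converges in $C^3[0,T]$. In the limit, $z(t)$ is within $\psi$ of both $e_1\cos\psi\pm e_2\sin\psi$, so $z\equiv e_1$. By \eqref{eq:under}, $p_1\equiv0$. Seeing both $q_0^\pm$ at time $T$ then requires $|{\pm}\tan\psi-p_2|\le\frac12\tan\psi$ for both signs, which is impossible.
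\end{proof}

\section{Conclusions}
For chains of integrators with closed convex position constraints, causal feasibility under an input bound is decided, up to a constant factor, by $2^{nr}$ constraints at a time, and this number is optimal. Visibility becomes such a constraint in suitable coordinates. As a result, the actuation that a fully actuated camera in a tracking tube needs for any number of moving features is determined, up to a constant factor, by groups of bounded size. For a quadrotor with a body-fixed forward camera, no bounded group size suffices.

These are existence results. The constants are not explicit, and the construction is not a real-time filter. It remains open whether $64^r$ can be lowered in pose mode, and whether the principle extends to measurements that depend on the control, as when the camera moves in order to estimate distances.

\begin{thebibliography}{99}
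\bibitem{gans} N. R. Gans, G. Hu, K. Nagarajan and W. E. Dixon. Keeping multiple moving targets in the field of view of a mobile camera. \emph{IEEE Trans. Robotics}, 27(4), 2011.
\bibitem{penin} B. Penin, P. Robuffo Giordano and F. Chaumette. Vision-based reactive planning for aggressive target tracking while avoiding collisions and occlusions. \emph{IEEE Robotics and Automation Letters}, 3(4), 2018.
\bibitem{spasojevic} I. Spasojevic, V. Murali and S. Karaman. Perception-aware time optimal path parameterization for quadrotors. In \emph{ICRA}, 2020.
\bibitem{hayner} C. R. Hayner, J. M. Carson III, B. A\c{c}{\i}kme\c{s}e and K. Leung. Continuous-time line-of-sight constrained trajectory planning for 6-degree of freedom systems. arXiv:2410.22596, 2024.
\bibitem{tst} B. Trimarchi, F. Schiano and R. Tron. A control barrier function candidate for quadrotors with limited field of view. arXiv:2410.01277, 2024.
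\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath and P. Tabuada. Control barrier functions: Theory and applications. In \emph{ECC}, 2019.
\bibitem{xiao} W. Xiao and C. Belta. High-order control barrier functions. \emph{IEEE Trans. Automatic Control}, 67(7), 2022.
\bibitem{santjoko} I. R. Santjoko, R. R. Suganda, M. Pan and B. Hu. Distributed 3D leader-follower formation control with field-of-view safety via control barrier functions. arXiv:2605.17533, 2026.
\bibitem{xu} X. Xu. Constrained control of input--output linearizable systems using control sharing barrier functions. \emph{Automatica}, 87, 2018.
\bibitem{tan} X. Tan and D. V. Dimarogonas. Compatibility checking of multiple control barrier functions for input constrained systems. In \emph{CDC}, 2022.
\bibitem{mousavi1} S. S. Mousavi, X. Tan and A. D. Ames. From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints. arXiv:2601.12885, 2026.
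\bibitem{mousavi2} S. S. Mousavi, M. H. Cohen, P. Mestres and A. D. Ames. Feasibility and explicit safety filters for control barrier functions in linear systems. arXiv:2604.04235, 2026.
\bibitem{cohen} M. H. Cohen, P. Ong, P. Mestres and A. D. Ames. Safety filtering with an infinite number of constraints. arXiv:2604.15477, 2026.
\bibitem{breeden} J. Breeden and D. Panagou. Compositions of multiple control barrier functions under input constraints. In \emph{ACC}, 2023.
\bibitem{lee} D. Lee, M. Chen and C. J. Tomlin. Removing leaking corners to reduce dimensionality in Hamilton-Jacobi reachability. In \emph{ICRA}, 2019.
\bibitem{fil} C. Fefferman, A. Israel and G. K. Luli. Finiteness principles for smooth selection. \emph{Geom. Funct. Anal.}, 26, 2016.
\bibitem{jlo} F. Jiang, G. K. Luli and K. O'Neill. On the shape fields finiteness principle. arXiv:2010.09827, 2020.
\bibitem{shv02} P. Shvartsman. Lipschitz selections of set-valued mappings and Helly's theorem. \emph{J. Geom. Anal.}, 12, 2002.
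\bibitem{shv08} P. Shvartsman. The Whitney extension problem and Lipschitz selections of set-valued mappings in jet-spaces. \emph{Trans. Amer. Math. Soc.}, 360, 2008.
\bibitem{bm} E. Bierstone and P. D. Milman. $C^m$-norms on finite sets and $C^m$ extension criteria. \emph{Duke Math. J.}, 137, 2007.
\bibitem{fs} C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.}, 28, 2018.
\bibitem{dgk} L. Danzer, B. Gr\"unbaum and V. Klee. Helly's theorem and its relatives. In \emph{Proc. Sympos. Pure Math.}, vol. 7, 1963.
\bibitem{kz} M. K. Kwong and A. Zettl. \emph{Norm Inequalities for Derivatives and Differences}. Lecture Notes in Mathematics 1536, Springer, 1992.
\bibitem{kahl} F. Kahl and R. Hartley. Multiple-view geometry under the $L_\infty$-norm. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 30(9), 2008.
\end{thebibliography}

\appendix

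\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
We use induction on $k$. Let $|S|=k>2^D$, and suppose that all smaller sets carry $M'$-fields.

Any $U\subset S$ with at least two elements splits into two nonempty parts at distance at least $\diam U/k$. This is trivial if $\diam U=0$. Otherwise, join the pairs at distance less than $\diam U/k$. The resulting graph is disconnected, and one of its components can serve as a part.

Start from $U_0=S$, and split $U_{i-1}$ into a larger part $U_i$ and a smaller part $S_i$ until $U_h=\{s_0\}$. Since $2^h\ge k$, we have $h\ge D+1$. If $s\in S_i$ and $s'\in S_j$ with $i<j$, then $s,s',s_0\in U_{i-1}$ and $s'\in U_i$. Hence
\begin{equation}\label{eq:sep}
\max\{\dist(s,s_0),\dist(s',s_0)\}\le k\dist(s,s').
\end{equation}

Let $\nu$ be the node of $s_0$, and let $H_0=\cK_{s_0}$. For $1\le i\le h$, let $H_i$ be the set of values at $\nu$ of the $4^rM'$-fields on $S_i\cup\{\nu\}$. These are at least $D+2$ convex sets, so any $D+1$ of them omit one. If they omit some $H_i$ with $i\ge1$, a field on $S\setminus S_i$ provides a common point. If they omit $H_0$, take an $M'$-field on $S\setminus\{s_0\}$ and copy to $\nu$ its value at an element nearest to $\nu$. By \eqref{eq:n3} with $K=2$, the result is a $4^rM'$-field, which again provides a common point.

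Helly's theorem gives $P\in\bigcap_iH_i$. Assign $P$ to $s_0$, and use the corresponding fields on the $S_i$. For $s,s'$ in different parts, write $P_s-P_{s'}=(P_s-P)+(P-P_{s'})$. By \eqref{eq:sep} and \eqref{eq:n3}, we obtain a $2(8k)^rM'$-field on $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
(a) For $|S|\le k_{\ell-1}$, let $H_S$ be the set of values at $\nu'$ of the $M$-fields on $S\cup\{\nu,\nu'\}$ that equal $P$ at $\nu$. It is compact and convex. The union of $D+1$ such sets $S$ with $\{\nu'\}$ has at most $k_\ell$ elements, so any $D+1$ of the $H_S$ intersect. By Helly's theorem they all contain a point $P'$, which has the required properties.

(b) Fix $S$ with $|S|\le k_\ell$. Take $M$-fields on $S\cup\{\nu\}$ with values $P\pm V$ at $\nu$, and write them as $P_s\pm V_s$. Both $(P_s)$ and $(V_s)$ satisfy the inequalities of an $M$-field.

Let $\eta=\delta/(k_\ell+1)$. For some $i\in\{0,\dots,k_\ell\}$, no distance $\dist(s,\nu)$ lies in $(i\eta,(i+1)\eta]$. Call $s$ \emph{near} if $\dist(s,\nu)\le i\eta$, and \emph{far} otherwise. For near $s$, \eqref{eq:n3} gives $\|V_s\|_{t_s,\delta}\le CM$.

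Put $\varphi(t)=(t-t_\nu)/\delta$. For near $s$, write
\[
\varphi V_s=V'_s+v_s\,(t-t_s)^r,\qquad V'_s\in\cP,\quad v_s\in\R^n .
\]
Then $|v_s|\le CM$ and $\|V'_s\|_{t_s,\delta}\le CM$. For far $s$, put $V'_s=0$. Note that $V'_\nu=ZV$.

We have $P_s\pm V'_s\in\cK_s$. For a position requirement this follows from convexity, since $|\varphi(t_s)|\le1$ when $s$ is near. For the initial requirement it holds because $V_s=0$.

It remains to compare $V'_s$ and $V'_{s'}$ at distance $\Delta=\dist(s,s')$. If both are far, they are equal. If exactly one is near, then $\Delta\ge\eta$, and \eqref{eq:n3} with $K=k_\ell+1$ gives the bound $CM$. If both are near, then $\Delta\le2\delta$ and
\[
V'_s-V'_{s'}=\varphi\,(V_s-V_{s'})-v_s(t-t_s)^r+v_{s'}(t-t_{s'})^r .
\]
For $j<r$, the $j$-th derivative of each term at $t_s$ is at most $CM\Delta^{r-j}$. Thus $(P_s\pm V'_s)$ are $CM$-fields with values $P\pm ZV$ at $\nu$.
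\end{proof}

\end{document}
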